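\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathsf{E}}

\title{Constrained Tropical Optimization with Exceptions: A Sharp Local-to-Global Principle and Application Example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the minimization of $\bm{x}^{-}\bm{A}\bm{x}$ subject to $\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}$ and $\bm{C}\bm{x}\leq\bm{h}$ over the max-plus semifield. The exact minimum may depend on all $n$ unknowns at once. We prove that the dimension drops out when a solution may violate fewer than $\delta n$ scalar inequalities in each row and fewer than $\delta n$ upper bounds. With these exceptions, the whole problem attains the optimal value of some principal subproblem of order at most $\lceil1/\delta\rceil+73$. The best possible order equals the largest girth in the Caccetta--H\"aggkvist problem. A random subproblem of order $m$ has the same property with probability at least $1-(m+1)(1-\delta)^{m-1}$, and the resulting sample size is optimal up to an additive $O(1/\delta)$. The bounds do not depend on the magnitudes of the entries. We obtain a removal lemma for negative cycles, and extend the sampling bound to two-sided tropical inequalities with boundedly many terms on the larger side. For feasible problems with finite bounds and a finite diagonal of $\bm{A}$, a solution with such exceptions is constructed, with probability at least $3/4$, from one subproblem of order polynomial in $1/\delta$ and $O(\delta^{-1}\log n)$ columns. The results are applied to flow time in project scheduling.
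\end{abstract}

\section{Introduction}

Tropical optimization deals with extremal problems over idempotent semifields, and has been tied to project scheduling since its early days \cite{CG79,But10}. One of its aims is to find formulas that show which part of the data is responsible for the optimum. The model result says that the minimum of $\bm{x}^{-}\bm{A}\bm{x}$ is the spectral radius of $\bm{A}$, which is given by the traces of the first $n$ powers of the matrix.

Krivulin \cite{Kri14} solves this problem completely under the constraints $\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}$ and $\bm{C}\bm{x}\leq\bm{h}$. His formula for the minimum involves products of up to $n$ factors $\bm{A}$ and $\bm{B}$. Related problems with two-sided constraints are reduced to mean-payoff games in \cite{PSW23}. On the algorithmic side, the underlying shortest path problem with real weights is now solved in almost linear time \cite{HLLZ26}.

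These solutions are global, and exact solutions have to be. A single entry can change the minimum, and the constraints can be inconsistent while those on any $n-1$ unknowns are consistent. One may ask, however, whether such long-range obstructions are always fragile. If every small group of activities in a project has a good schedule, does the project have a good schedule that respects nearly all time lags?

Answers are known in neighbouring settings. For digraphs without weights, a digraph with no cycle of length at most $k$ becomes acyclic after $O(n^{2}/k^{2})$ arcs are deleted \cite{FKS10}. Bender and Ron \cite{BR02} test acyclicity on $O(\varepsilon^{-1}\log\varepsilon^{-1})$ random vertices. Their proof peels off vertices of small degree. It does not apply directly to weighted digraphs, which may be complete and still have no harmful cycle.

Dense systems of general constraints can be tested on random sets of unknowns \cite{AS03,BS24}, with bounds that grow with the number of values an unknown can take. Sampling bounds for linear programs \cite{Cla95,ES20} admit real unknowns, but grow with the dimension. In ordinary linear algebra, dimension-free results on random principal submatrices hold for positive semidefiniteness when the entries are bounded \cite{BCJ20,NV26}.

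In this paper, we answer the question for the problem of \cite{Kri14} with arbitrary real data. Let $\theta$ be the minimum, and $\theta(J)$ the minimum in the subproblem on a set $J$ of unknowns. Let $\theta_{d}$ be the minimum when $d$ inequalities in each row and $d$ upper bounds may be violated. We construct a digraph with all outdegrees greater than $d$ such that
$$
\theta_{d}\leq\theta(J)\leq\theta
$$
for the vertex set $J$ of \emph{every} cycle. Theorems on cycles in unweighted digraphs of large outdegree thereby become theorems on tropical optimization. For the order of the subproblems needed, whether chosen or random, we show that nothing is lost in this transfer. The results concern solutions with exceptions, and are informative when rows contain many more than $d$ finite entries.

The approach is to regard the choice of exceptions as a strategy in a mean-payoff game. The duality we use is the known Collatz--Wielandt principle for such games, which underlies the tropical Farkas lemma \cite{AGG12,AGK11}. We derive the required form from a theorem of Kohlberg \cite{Koh80}. Once the digraph is found, its cycles are located by a theorem of Shen \cite{She02} or by the sampling argument of \cite{BR02}. The construction of a solution combines a sample within a sample, an idea from \cite{GGR98}, with the symmetrization method of \cite{VC71}.

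Section~\ref{S-P} collects notation and known results. Section~\ref{S-L} treats inequalities with exceptions, including two-sided systems. Section~\ref{S-O} contains the main result, its sharpness, the construction of a solution, and special cases. Section~\ref{S-A} gives the scheduling application and a numerical example.

\section{Preliminary definitions and results}\label{S-P}

\subsection{Max-plus algebra}

We work in the semifield $\mathbb{R}_{\max,+}$, where $\oplus=\max$, multiplication is ordinary addition, and the zero is $\mathbb{0}=-\infty$. Formulas with boldface matrices and vectors are read tropically. All other formulas use ordinary arithmetic.

A vector is regular if its entries are finite, and a matrix is column-regular if each column has a finite entry. For a regular vector $\bm{x}$, the conjugate $\bm{x}^{-}$ is the transposed vector with entries $-x_{i}$. The trace $\tr\bm{A}$ is the largest diagonal entry, and $\bm{I}$ is the identity matrix. For a matrix of order $n$, we put $\bm{A}^{\ast}=\bm{I}\oplus\bm{A}\oplus\cdots\oplus\bm{A}^{n-1}$. We write $N=\{1,\ldots,n\}$. A subscript $J\subseteq N$ indicates a subvector or a principal submatrix.

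\subsection{A constrained problem}

Let $\bm{A}$ and $\bm{B}$ be matrices of order $n$, $\bm{C}$ a column-regular matrix, $\bm{g}$ a vector, and $\bm{h}$ a regular vector. The inequality $\bm{C}\bm{x}\leq\bm{h}$ is equivalent to $\bm{x}\leq\bm{u}$ with $\bm{u}=(\bm{h}^{-}\bm{C})^{-}$. The problem of \cite{Kri14} is therefore to find regular vectors $\bm{x}$ that
\begin{equation}\label{P}
\text{minimize}\quad\bm{x}^{-}\bm{A}\bm{x}
\qquad\text{subject to}\quad
\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x},\quad\bm{x}\leq\bm{u}.
\end{equation}
For $1\leq k\leq n$, define
\begin{equation}\label{E-trace}
\theta^{(k)}
=
\bigoplus_{p=1}^{k}\ \bigoplus_{0\leq i_{0}+\cdots+i_{p}\leq k-p}
\tr^{1/p}\bigl(\bm{B}^{i_{0}}\bm{A}\bm{B}^{i_{1}}\cdots\bm{A}\bm{B}^{i_{p}}(\bm{I}\oplus\bm{g}\bm{u}^{-})\bigr).
\end{equation}

\begin{theorem}[\cite{Kri14}]\label{T-K}
Suppose that problem \eqref{P} is feasible and $\bm{A}$ has a finite spectral radius. Then the minimum is $\theta=\theta^{(n)}$. With $\bm{S}=\theta^{-1}\bm{A}\oplus\bm{B}$, the minimizers are the vectors $\bm{S}^{\ast}\bm{w}$, where $\bm{w}$ is regular and $\bm{g}\leq\bm{w}\leq(\bm{u}^{-}\bm{S}^{\ast})^{-}$.
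\end{theorem}

\subsection{Half-lines, cycles and random subsets}

A map on a real coordinate space is \emph{topical} if it is isotone and commutes with the addition of one constant to all coordinates. Topical maps are nonexpansive in the maximum norm. Piecewise affine maps are assumed to be continuous and to have finitely many pieces.

\begin{theorem}[\cite{Koh80}]\label{T-Koh}
If $F\colon\mathbb{R}^{n}\to\mathbb{R}^{n}$ is piecewise affine and nonexpansive in some norm, then there are $v,\eta\in\mathbb{R}^{n}$ such that $F(v+t\eta)=v+(t+1)\eta$ for all $t\geq0$.
\end{theorem}

Our digraphs are nonempty and may have loops, but no parallel arcs. Cycles are directed, and the girth is the length of a shortest cycle. For $1\leq r\leq n$, let $\gamma(n,r)$ be the largest girth of a digraph with at most $n$ vertices and all outdegrees at least $r$. Adding vertices without incoming arcs shows that it is attained on exactly $n$ vertices. Caccetta and H\"aggkvist \cite{CH78} conjectured that $\gamma(n,r)=\lceil n/r\rceil$, and proved this for $r=2$. Shen \cite{She02} proved that
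\begin{equation}\label{I-Shen}
\gamma(n,r)\leq\lceil n/r\rceil+73.
\end{equation}

A random $m$-set is a uniformly distributed subset of $N$ with $m$ elements. We say that an $m$-set is \emph{caught} by a family of $(m-1)$-sets if all its subsets of size $m-1$ belong to the family.

\begin{lemma}\label{L-sample}
Let $1\leq m\leq n$. Suppose that each of the families $\mathcal{E}_{0},\ldots,\mathcal{E}_{n}$ contains a random $(m-1)$-set with probability at most $\pi$. Then a random $m$-set $J$ is caught by some $\mathcal{E}_{i}$ with $i\in J\cup\{0\}$ with probability at most $(m+1)\pi$.
\end{lemma}

\begin{proof}
Deleting a random element of $J$ leaves a random $(m-1)$-set, so $\mathcal{E}_{0}$ contributes at most $\pi$.

Fix $i\in N$ and take a random $(m-1)$-set. Add $i$ if it is absent, and a random new element otherwise. By symmetry, the result is uniform among the $m$-sets that contain $i$. Hence the probability that $i\in J$ and $J$ is caught by $\mathcal{E}_{i}$ is at most $\pi m/n$. It remains to sum over $i$.
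\end{proof}

\section{Inequalities with exceptions}\label{S-L}

\subsection{A certificate of inconsistency}

Let $V$ be a finite set of indices. Each $i\in V$ has a finite set $C_{i}$ of constraints
$$
f_{c}(x)\leq x_{i},\qquad c\in C_{i}.
$$
Here $f_{c}\colon\mathbb{R}^{V}\to\mathbb{R}$ is topical and piecewise affine, and depends only on the coordinates in a given nonempty set $\supp c$. Each $i$ also has a nonempty family $\mathcal{D}_{i}$ of \emph{admissible} subsets of $C_{i}$. Subsets of admissible sets are assumed to be admissible.

\begin{lemma}\label{L-alt}
Suppose that there is no $x\in\mathbb{R}^{V}$ whose violated constraints form an admissible subset of every $C_{i}$. Then there are a nonempty set $U\subseteq V$ and sets $W_{i}\subseteq C_{i}$, $i\in U$, such that the following statements hold:
\begin{enumerate}
\item No $W_{i}$ is admissible, and $\supp c$ meets $U$ for every $c\in W_{i}$.
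\item If $J\subseteq V$ meets $U$ and $y\in\mathbb{R}^{J}$, then there is $i\in J\cap U$ such that $y$ violates every $c\in W_{i}$ with $\supp c\subseteq J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define a map $F$ by
$$
F_{i}(x)=\min_{D\in\mathcal{D}_{i}}\max\bigl(\{x_{i}\}\cup\{f_{c}(x):c\in C_{i}\setminus D\}\bigr).
$$
It is topical and piecewise affine, and $F(x)\geq x$. Moreover, $F_{i}(x)=x_{i}$ if and only if the constraints of $C_{i}$ violated by $x$ form an admissible set. Thus $F$ has no fixed point.

Take $v$ and $\eta$ from Theorem~\ref{T-Koh}, and put $x(t)=v+t\eta$. Then $\eta\geq0$ and $\eta\neq0$. Let $U$ be the set of indices at which $\eta$ is largest. Every function $f_{c}(x(t))$ is affine for large $t$, so the set of constraints in $C_{i}$ violated by $x(t)$ is eventually constant. Denote this set by $W_{i}$.

Let $i\in U$. Since $F_{i}(x(t))=x_{i}(t)+\eta_{i}>x_{i}(t)$, the set $W_{i}$ is not admissible. If $c\in C_{i}$ and $\supp c$ misses $U$, then for large $t$ we have
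$$
f_{c}(x(t))\leq f_{c}(v)+t\max_{j\in\supp c}\eta_{j}<x_{i}(t),
$$
and so $c\notin W_{i}$. This proves the first statement.

Now take $J$ and $y$ as in the second statement. For large $t$, the maximum $\beta$ of $x_{j}(t)-y_{j}$ over $j\in J$ is attained at some $i\in J\cap U$. If $c\in W_{i}$ and $\supp c\subseteq J$, then
$$
f_{c}(y)\geq f_{c}(x(t))-\beta>x_{i}(t)-\beta=y_{i},
$$
as required.
\end{proof}

The sets $W_{i}$ do not depend on $J$ or $y$. This is what allows us to choose $J$ afterwards, and in particular at random.

\subsection{Two-sided systems}

A tropical linear inequality with between one and $r$ finite coefficients on its larger side splits, term by term on the other side, into inequalities
\begin{equation}\label{I-atom}
x_{i}\leq\max_{j\in E}(c_{j}+x_{j}),\qquad 1\leq|E|\leq r,\quad c_{j}\in\mathbb{R}.
\end{equation}
Consider a finite system of inequalities \eqref{I-atom} in $n\geq r$ unknowns. For $i\in N$ and an $r$-set $R$, we say that $x$ \emph{violates} $(i,R)$ if it violates an inequality of the system with left-hand side $x_{i}$ and $E\subseteq R$.

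\begin{theorem}\label{T-two}
Let $0<\delta<1$. At least one of the following statements holds:
\begin{enumerate}
\item Some $x\in\mathbb{R}^{n}$ violates, for each $i$, at most $\delta\binom{n}{r}$ pairs $(i,R)$.
\item For every $1\leq m\leq n$, the inequalities whose unknowns all lie in a random $m$-set have a common regular solution with probability at most
$$
(m+1)(1-\delta)^{\lfloor(m-1)/r\rfloor}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
In terms of $z=-x$, inequality \eqref{I-atom} reads $\min_{j\in E}(z_{j}-c_{j})\leq z_{i}$. For every pair $(i,R)$ to which some inequalities belong, take the maximum of their left-hand sides. This gives one constraint in $C_{i}$ with support $R$. Call a set admissible if it has at most $\delta\binom{n}{r}$ elements. If the first statement fails, Lemma~\ref{L-alt} provides $U$ and the sets $W_{i}$, which we regard as families of $r$-sets.

For $i\in U$, let $\mathcal{E}_{i}$ consist of the $(m-1)$-sets that contain no member of $W_{i}$. Let $\mathcal{E}_{0}$ be any one of these families, and let the remaining families be empty. A random $(m-1)$-set can be generated by taking the union of $\lfloor(m-1)/r\rfloor$ independent random $r$-sets and completing it at random. Hence Lemma~\ref{L-sample} applies with $\pi=(1-\delta)^{\lfloor(m-1)/r\rfloor}$.

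Suppose that $J$ is caught by no $\mathcal{E}_{i}$ with $i\in J\cup\{0\}$. Then $J$ contains a member of some $W_{i}$, and so meets $U$. It also contains a member of $W_{i}$ for each $i\in J\cap U$. By the second statement of Lemma~\ref{L-alt}, the subsystem on $J$ has no regular solution.
\end{proof}

\section{An optimization problem}\label{S-O}

\subsection{Problem formulation}

We return to problem \eqref{P}. Unless stated otherwise, it need not be feasible, and upper bounds may be absent, in which case $u_{j}=+\infty$.

For a real \emph{level} $\tau$, the matrix $\bm{S}=\tau^{-1}\bm{A}\oplus\bm{B}$ has entries $s_{ij}=\max(a_{ij}-\tau,b_{ij})$. The conditions $\bm{x}^{-}\bm{A}\bm{x}\leq\tau$ and $\bm{B}\bm{x}\leq\bm{x}$ together say that
\begin{equation}\label{I-pair}
s_{ij}+x_{j}\leq x_{i}
\end{equation}
for all $i$ and $j$. Let $J\subseteq N$ be nonempty and $d\geq0$ be an integer. We call $x\in\mathbb{R}^{J}$ a \emph{$d$-solution} on $J$ at level $\tau$ if
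\begin{itemize}
\item $x_{i}\geq g_{i}$ for every $i\in J$;
\item for every $i\in J$, inequality \eqref{I-pair} fails for at most $d$ indices $j\in J$;
\item the bound $x_{j}\leq u_{j}$ fails for at most $d$ indices $j\in J$.
\end{itemize}

Let $\theta_{d}(J)\in[-\infty,+\infty]$ be the infimum of the levels at which a $d$-solution on $J$ exists. For each of the finitely many choices of exceptions, the suitable pairs $(x,\tau)$ form a polyhedron, whose projection on the $\tau$-axis is closed. Hence a $d$-solution exists at every real level $\tau\geq\theta_{d}(J)$.

We write $\theta(J)=\theta_{0}(J)$, $\theta_{d}=\theta_{d}(N)$ and $\theta=\theta_{0}(N)$. Thus $\theta(J)$ is the optimal value of the \emph{subproblem} with data $\bm{A}_{J},\bm{B}_{J},\bm{g}_{J},\bm{u}_{J}$, whose order is $|J|$. A restriction of a $d$-solution is a $d$-solution, so $\theta_{d}(J)$ does not decrease when $J$ grows. In particular, $\theta(J)\leq\theta$.

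\subsection{The main result}

\begin{theorem}\label{T-main}
Let $0\leq d<n$ and $\delta=(d+1)/n$. For every problem \eqref{P}, the following statements hold:
\begin{enumerate}
\item There is a digraph $G$ on a subset of $N$, with all outdegrees greater than $d$, that has the following property. If $e\geq0$ is an integer, and a nonempty vertex set $J$ induces in $G$ a subgraph with all outdegrees greater than $e$, then $\theta_{e}(J)\geq\theta_{d}$.
\item There is a set $J$ with $|J|\leq\gamma(n,d+1)\leq\lceil1/\delta\rceil+73$ such that
\begin{equation}\label{I-main}
\theta_{d}\leq\theta(J)\leq\theta.
\end{equation}
\item For $1\leq m\leq n$, a random $m$-set $J$ satisfies \eqref{I-main} with probability at least $1-(m+1)(1-\delta)^{m-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\theta_{d}=-\infty$, the complete digraph with loops satisfies the first statement. Otherwise, choose a real $\tau<\theta_{d}$ that exceeds all those values $\theta_{e}(J)$, with $e<n$ and $J\subseteq N$, which are less than $\theta_{d}$. There are only finitely many such values.

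Introduce an unknown $x_{0}$ for the origin of time, and put $V=N\cup\{0\}$. For $i\in N$, the set $C_{i}$ consists of inequalities \eqref{I-pair} at level $\tau$, and of $g_{i}+x_{0}\leq x_{i}$. The set $C_{0}$ consists of the inequalities $x_{j}-u_{j}\leq x_{0}$. Inequalities with infinite coefficients are omitted. We identify each constraint in $C_{i}$ with the index on its left-hand side. A subset of $C_{i}$ is admissible if it has at most $d$ elements and does not contain $0$.

A vector with admissible sets of violations would give, after subtraction of $x_{0}$ from all coordinates, a $d$-solution on $N$ at level $\tau<\theta_{d}$. Therefore, Lemma~\ref{L-alt} applies. It yields $U$ and sets $W_{i}\subseteq U$, each of which contains $0$ or has more than $d$ elements.

If $0\in U$, then $W_{0}$ is a subset of $U\setminus\{0\}$ with more than $d$ elements. Hence $U\setminus\{0\}$ is always nonempty, and we take it as the vertex set of $G$. The set of out-neighbours of $i$ is
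$$
Z_{i}=
\begin{cases}
W_{i},&\text{if }0\notin W_{i},\\
W_{0},&\text{if }0\in W_{i}.
\end{cases}
$$
In the second case $0\in U$, so $W_{0}$ is defined. In both cases $|Z_{i}|>d$.

Let $J$ be a nonempty vertex set with $|Z_{i}\cap J|>e$ for all $i\in J$, and assume that $\theta_{e}(J)<\theta_{d}$. By the choice of $\tau$, there is an $e$-solution $y$ on $J$ at level $\tau$. If $0\in W_{i}$ for some $i\in J$, put $J'=J\cup\{0\}$ and $y_{0}=0$; otherwise put $J'=J$. By Lemma~\ref{L-alt}, there is $i\in J'$ such that $y$ violates all constraints in $W_{i}\cap J'$. Three cases are possible.
\begin{itemize}
\item If $i=0$, then $W_{0}=Z_{l}$ for some $l\in J$, and $y$ violates more than $e$ upper bounds.
\item If $i\in J$ and $0\in W_{i}$, then $y_{i}<g_{i}$.
\item If $i\in J$ and $0\notin W_{i}$, then \eqref{I-pair} fails for more than $e$ indices $j\in J$.
\end{itemize}
Each case contradicts the definition of an $e$-solution. This proves the first statement.

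The vertex set of a shortest cycle of $G$ induces a subgraph with positive outdegrees. The first statement with $e=0$, together with \eqref{I-Shen}, gives the second.

For the third statement, let $Z_{0}$ be the vertex set of $G$. For $i\in Z_{0}\cup\{0\}$, let $\mathcal{E}_{i}$ consist of the $(m-1)$-sets that miss $Z_{i}$, and let the other families be empty. Since $|Z_{i}|\geq\delta n$, Lemma~\ref{L-sample} applies with $\pi=(1-\delta)^{m-1}$. Outside an event of probability at most $(m+1)\pi$, the set $J\cap Z_{0}$ is nonempty and induces a subgraph with positive outdegrees. Then $\theta(J)\geq\theta(J\cap Z_{0})\geq\theta_{d}$.
\end{proof}

\subsection{Sharpness of the bounds}

\begin{theorem}\label{T-sharp}
The following statements hold, even for feasible problems with $\bm{B}=\mathbb{0}$ and regular $\bm{g}$ and $\bm{u}$:
\begin{enumerate}
\item Let $0\leq d<n$. The least $k$ such that every problem of order $n$ has a set $J$ with $|J|\leq k$ satisfying \eqref{I-main} is exactly $\gamma(n,d+1)$.
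\item Fix $m\geq2$ and $0<\delta<1/2$, and put $\mu=m(1-\delta)^{m-1}$. As $n\to\infty$ and $(d+1)/n\to\delta$, there are problems for which a random $m$-set fails to satisfy \eqref{I-main} with probability at least $\mu/(1+\mu)-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $H$ be a digraph on $N$ without loops and with all outdegrees at least $r=d+1$. Put $a_{ii}=0$, put $a_{ij}=1$ for the arcs $(i,j)$ of $H$, and let the other entries be $-\infty$. Take $\bm{B}=\mathbb{0}$, $g_{i}=0$ and $u_{i}=n$.

The vector with all coordinates $0$ is a solution at level $1$. At a lower level, any vector violates at least $r$ inequalities in the row of its smallest coordinate. Hence $\theta_{d}=1$. If $J$ induces an acyclic subgraph, let $x_{i}$ be the number of arcs in a longest path from $i$ in this subgraph. This is a solution on $J$ at level $0$, so \eqref{I-main} fails.

If $\gamma(n,r)>1$, a digraph $H$ of this girth shows that $k\geq\gamma(n,r)$. If $\gamma(n,r)=1$, this inequality is trivial. The reverse inequality is part of Theorem~\ref{T-main}.

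For the second statement, let $H$ have arcs from $i$ to $i+1,\ldots,i+r$ modulo $n$. List the cyclic spacings of $J$, starting from a random element of $J$. They form a uniformly random composition of $n$ into $m$ positive parts. If a spacing exceeds $r$, no arc within $J$ passes over it, and the induced subgraph is acyclic. For large $n$, a given spacing exceeds $r$ with probability
$$
p=\binom{n-r-1}{m-1}\Big/\binom{n-1}{m-1}=\prod_{l=1}^{m-1}\Bigl(1-\frac{r}{n-l}\Bigr).
$$
For two given spacings, the probability is the same product with $2r$ in place of $r$, which is at most $p^{2}$. The number $X$ of spacings exceeding $r$ thus has $\E X=mp$ and $\E X^{2}\leq mp+(mp)^{2}$. By the Cauchy--Schwarz inequality, $X>0$ with probability at least $mp/(1+mp)$. Finally, $mp\to\mu$.
\end{proof}

By the first statement, the Caccetta--H\"aggkvist conjecture is equivalent to the assertion that subproblems of order at most $\lceil n/(d+1)\rceil$ always suffice. We do not prove that conjecture.

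The second statement determines the sample size. Let $c$ be fixed and
$$
m=\bigl\lceil\delta^{-1}(\ln\delta^{-1}+\ln\ln\delta^{-1}+c)\bigr\rceil.
$$
Then $\mu\to\exp(-c)$ as $\delta\to0$. For large $n$, the worst probability of failure lies, up to $o(1)$, between $1/(1+\exp c)$ and $\exp(-c)$. Thus, for any fixed probability of failure, the optimal sample size is determined up to $O(1/\delta)$.

\subsection{A solution from a sample}

Theorem~\ref{T-main} shows that a vector exists. We now construct one, at the price of a larger subproblem. Its optimal solution is extended to all unknowns through only a few of its columns.

Let $1/n\leq\varepsilon\leq1/5$. Put $\nu=\lceil\log_{2}(64/\varepsilon)\rceil$, $k=\lceil\nu/\varepsilon\rceil$ and $t=\lceil3\varepsilon^{-1}\ln(16n)\rceil$. Let $T$ be the least positive integer with $96(k+1)\ln(85Tk^{3})\leq\varepsilon T$. All indices below are drawn from $N$ independently and uniformly.
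\begin{enumerate}
\item Draw indices $l_{1},\ldots,l_{k}$ and $T$ tuples $(i,j_{1},\ldots,j_{k})$. Let $J$ be the set of all indices drawn. By Theorem~\ref{T-K}, find $\tau=\theta(J)$ and $\bm{y}=(\bm{S}_{J})^{\ast}\bm{g}_{J}$, where $\bm{S}=\tau^{-1}\bm{A}\oplus\bm{B}$.
\item For all $i\in N$, put
\begin{equation}\label{E-z}
z_{i}=\max\bigl(g_{i},\,s_{il_{1}}+y_{l_{1}},\ldots,s_{il_{k}}+y_{l_{k}}\bigr).
\end{equation}
\item Draw $t$ more indices $j$. Mark each $i$ for which more than $2\varepsilon t$ of these draws have $s_{ij}+z_{j}>z_{i}$. For marked $i$, let $x_{i}$ be the maximum of $s_{ij}+z_{j}$ over these draws. For the other $i$, put $x_{i}=z_{i}$.
\end{enumerate}

\begin{theorem}\label{T-constr}
Suppose that problem \eqref{P} is feasible, the vectors $\bm{g}$ and $\bm{u}$ are regular and given, and the diagonal of $\bm{A}$ is finite. With probability at least $3/4$, the vector $x$ is a $\lfloor5\varepsilon n\rfloor$-solution on $N$ at the level $\tau\leq\theta$.

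The procedure solves one subproblem of order $O(\varepsilon^{-3}\log^{3}\varepsilon^{-1})$. Apart from this, it reads $O(\varepsilon^{-1}\log n)$ columns of $\bm{A}$ and $\bm{B}$, and takes $O(\varepsilon^{-1}n\log n)$ operations.
\end{theorem}

\begin{proof}
Every subproblem is feasible and has a finite spectral radius, so Step~1 is well defined. The size bounds follow from $|J|\leq k+T(k+1)$ and $T=O(k\varepsilon^{-1}\log\varepsilon^{-1})$.

Say that a tuple $(i,j_{1},\ldots,j_{k})$ \emph{fails} if $z_{i}>u_{i}$, or if $s_{ij_{p}}+z_{j_{p}}>z_{i}$ for at least $\nu$ positions $p$. Let $\widehat{R}$ be the fraction of the $T$ drawn tuples that fail, and $R$ the fraction of all tuples in $N^{k+1}$ that fail.

We first bound $\widehat{R}$. Since $y$ solves the subproblem, $z_{j}\leq y_{j}\leq u_{j}$ for $j\in J$. Hence a drawn tuple can fail only if at least $\nu$ of the numbers $s_{ij_{p}}+y_{j_{p}}$ exceed all the numbers $s_{il_{p}}+y_{l_{p}}$. A permutation of the $2k$ indices $l_{1},\ldots,l_{k},j_{1},\ldots,j_{k}$ preserves the distribution of the sample. It leaves $i$, $J$, $\tau$ and $y$ unchanged. With ties broken at random, the $\nu$ largest of the $2k$ numbers all come from the $j_{p}$ with probability $\binom{k}{\nu}/\binom{2k}{\nu}\leq2^{-\nu}$. Thus
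\begin{equation}\label{I-emp}
\E\widehat{R}\leq\varepsilon/64.
\end{equation}

Next, we compare $R$ with $\widehat{R}$. Condition on $l_{1},\ldots,l_{k}$, and treat $\tau$ and the $k$ values of $y$ in \eqref{E-z} as free parameters in $\mathbb{R}^{k+1}$. Each $z_{i}$ is a maximum of at most $2k+1$ affine functions of the parameters. Each $s_{ij}+z_{j}$ is a maximum of at most $2(2k+1)$ such functions. The failure of a tuple is therefore decided by the signs of at most $2k(2k+1)^{2}+2k+1\leq21k^{3}$ affine functions. Any $M$ affine functions on $\mathbb{R}^{k+1}$ have at most
$$
\sum_{q=0}^{k+1}2^{q}\binom{M}{q}\leq(2M+1)^{k+1}
$$
sign patterns. So on any $2T$ tuples there are at most $P=(85Tk^{3})^{k+1}$ patterns of failure.

Let $\widehat{R}'$ be the fraction of failures among $T$ new independent tuples. With suprema taken over the parameters, Jensen's inequality gives
$$
\E\sup(R-2\widehat{R})\leq\E\sup(\widehat{R}'-2\widehat{R}).
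$$
Pair the old tuples with the new ones, and swap each pair independently with probability $1/2$. This preserves the distribution. For fixed pairs and a fixed pattern, $T(\widehat{R}'-2\widehat{R})$ is a sum of independent terms. Each term is identically $0$, identically $-1$, or takes the values $1$ and $-2$ with equal probabilities. Since $\exp(1/3)+\exp(-2/3)<2$, we have $\E\exp(T(\widehat{R}'-2\widehat{R})/3)\leq1$. Summing over the patterns and using Jensen's inequality again, we obtain
$$
\E\sup(R-2\widehat{R})\leq3T^{-1}\ln P\leq\varepsilon/32.
$$
Together with \eqref{I-emp}, this gives $\E R\leq\varepsilon/16$ for the parameters found in Step~1.

Call $i$ \emph{bad} if $z_{i}>u_{i}$, or if $s_{ij}+z_{j}>z_{i}$ for at least $\varepsilon n$ indices $j$. A binomial variable with mean at least the integer $\nu$ is at least $\nu$ with probability at least $1/2$. Hence at least half of the tuples that begin with a bad index fail. The expected number of bad indices is thus at most $\varepsilon n/8$. With probability at least $7/8$, there are at most $\varepsilon n$ of them.

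Finally, fix $z$ and consider Step~3. By the Chernoff bounds, an index that is not bad is marked with probability at most $\exp(-\varepsilon t/3)$. An index whose row has more than $4\varepsilon n$ violations stays unmarked with probability at most $\exp(-\varepsilon t/2)$. For any $i$, the probability that more than $\varepsilon n$ of the numbers $s_{ij}+z_{j}$ exceed their maximum over the draws is at most $\exp(-\varepsilon t)$. At most two of these events concern any one index. So none of them occurs with probability at least $1-2n\exp(-\varepsilon t/3)\geq7/8$.

In that case $x\geq z\geq g$, and $x$ differs from $z$ only at bad indices. Upper bounds fail only at bad indices. For every $i$, at most $4\varepsilon n$ indices $j$ have $s_{ij}+z_{j}>x_{i}$. Replacing $z_{j}$ by $x_{j}$ adds at most one violation for each bad $j$. The two estimates of probability complete the proof.
\end{proof}

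We do not claim that the order of the subproblem in Theorem~\ref{T-constr} is optimal.

\subsection{Special cases}

First, we truncate the trace formula.

\begin{corollary}\label{C-trace}
Suppose that problem \eqref{P} is feasible, $\bm{u}$ is regular, and the diagonal of $\bm{A}$ is finite. If $75\leq k\leq n$ and $d=\lfloor n/(k-73)\rfloor$, then $\theta_{d}\leq\theta^{(k)}\leq\theta$.
\end{corollary}

\begin{proof}
Since $\lceil n/(d+1)\rceil+73\leq k$, some $J$ with $|J|\leq k$ satisfies \eqref{I-main}. By Theorem~\ref{T-K}, $\theta(J)$ is given by \eqref{E-trace} for the submatrices, with $|J|$ in place of $k$. A product of principal submatrices does not exceed the principal submatrix of the product. Hence $\theta(J)\leq\theta^{(k)}\leq\theta^{(n)}=\theta$.
\end{proof}

Next, remove all constraints. Then $\theta(J)$ is the spectral radius of $\bm{A}_{J}$, which is its largest cycle mean. Let $a_{ij}$ be the negative of the weight of the arc $(i,j)$ in a digraph, and consider level $0$. Deleting the arcs violated by a vector destroys all negative cycles, so Theorem~\ref{T-main} gives a removal lemma.

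\begin{corollary}\label{C-cycles}
For a digraph on $n$ vertices with arbitrary real weights, the following statements hold:
\begin{enumerate}
\item If no negative cycle has at most $k$ arcs, where $k\geq75$, then all negative cycles can be destroyed by deleting at most $n/(k-73)$ outgoing arcs at each vertex.
\item Let $0<\delta<1$. If the negative cycles cannot be destroyed by deleting at most $\delta n$ outgoing arcs at each vertex, then a random $m$-set contains one with probability at least $1-(m+1)(1-\delta)^{m-1}$. In particular, this holds if more than $\delta n^{2}$ deletions are needed in total.
\end{enumerate}
\end{corollary}

\begin{remark}
Counting exceptions in total could improve Corollary~\ref{C-trace} by a factor of at most $2+o(1)$ as $k\to\infty$ and $n/k\to\infty$. Let $a_{ii}=0$, $a_{ij}=1$ for $i>j$, and $a_{ij}=-\infty$ for $i<j$. Take $\bm{B}=\mathbb{0}$, $g_{i}=0$ and $u_{i}=k$. Then $\theta^{(k)}=0$. If $n'$ coordinates of $x$ lie in $[0,k]$, at least $n'(n'-k-1)/(2k+2)$ pairs of them have equal integer parts. Each such pair gives a violation at level $0$. For $n'\geq n-d$, this is $(1/2-o(1))n^{2}/k$ violations, in contrast with the bound $O(n^{2}/k^{2})$ for unweighted digraphs \cite{FKS10}.
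\end{remark}

Finally, exceptions can be allowed in the sample as well. This gives an estimate of the optimum with exceptions from both sides.

\begin{corollary}
Let $2\leq m\leq n$, let $e$ be an integer, and put $\alpha=e/(m-1)$. Suppose that $0<\varepsilon\leq\alpha$ and $\alpha+\varepsilon<1$, and put $d_{\pm}=\lfloor(\alpha\pm\varepsilon)n\rfloor$. Then a random $m$-set $J$ satisfies
$$
\theta_{d_{+}}\leq\theta_{e}(J)\leq\theta_{d_{-}}
$$
with probability at least $1-2(m+1)\exp(-2\varepsilon^{2}(m-1))$.
\end{corollary}

\begin{proof}
Take the digraph of Theorem~\ref{T-main} for $d_{+}$, with vertex set $Z_{0}$ and out-neighbourhoods $Z_{i}$. Let $\mathcal{E}_{i}$ consist of the $(m-1)$-sets with at most $e$ elements of $Z_{i}$. By Hoeffding's inequality for sampling without replacement \cite{Hoe63}, Lemma~\ref{L-sample} applies with $\pi=\exp(-2\varepsilon^{2}(m-1))$. If $J$ is not caught, then $\theta_{e}(J)\geq\theta_{e}(J\cap Z_{0})\geq\theta_{d_{+}}$.

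For the other bound, we may assume that $\theta_{d_{-}}<+\infty$. Choose a real $\tau>\theta_{d_{-}}$ below all values $\theta_{e}(J)$ that exceed $\theta_{d_{-}}$, and a $d_{-}$-solution on $N$ at level $\tau$. Now let $Z_{i}$ be its set of exceptions in row $i$, and $Z_{0}$ its set of violated upper bounds. Let $\mathcal{E}_{i}$ consist of the $(m-1)$-sets with at least $e$ elements of $Z_{i}$. The lemma applies with the same $\pi$. If $J$ is not caught, the restriction to $J$ is an $e$-solution. Hence $\theta_{e}(J)\leq\tau$, and so $\theta_{e}(J)\leq\theta_{d_{-}}$.
\end{proof}

\section{Applications to optimal scheduling}\label{S-A}

\subsection{Flow time in a large project}

In the model of \cite{Kri14}, activity $i$ starts at a time $x_{i}\geq g_{i}$, subject to the start-start lags $x_{i}\geq b_{ij}+x_{j}$. It finishes at $y_{i}=\max_{j}(a_{ij}+x_{j})$, which must not exceed a finite deadline $h_{i}$. The durations $a_{ii}$ are taken to be finite. The aim is to minimize the largest flow time $y_{i}-x_{i}$.

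This is problem \eqref{P} with the latest start times $u_{j}=\min_{i}(h_{i}-a_{ij})$. A \emph{group} of activities keeps its internal lags and the start windows $[g_{j},u_{j}]$ of the whole project.

\begin{theorem}
Let $0\leq d<n$, $\delta=(d+1)/n$ and $\tau\in\mathbb{R}$. Suppose that one of the following conditions holds:
\begin{enumerate}
\item Every group of at most $\gamma(n,d+1)$ activities has a schedule with flow times at most $\tau$.
\item For some $m$, a random group of $m$ activities has such a schedule with probability greater than $(m+1)(1-\delta)^{m-1}$.
\end{enumerate}
Then, for each $i$, one can waive the lags $a_{ij}$ and $b_{ij}$ for at most $2d$ indices $j$, possibly including $i$, so that the resulting project has a schedule that meets all release times and deadlines and has flow times at most $\tau$.
\end{theorem}

\begin{proof}
Under either condition, Theorem~\ref{T-main} gives a set $J$ with $\theta_{d}\leq\theta(J)\leq\tau$. Take a $d$-solution $x$ on $N$ at level $\tau$. In row $i$, waive the indices $j$ for which \eqref{I-pair} fails or $x_{j}>u_{j}$. Every remaining $j$ satisfies $b_{ij}+x_{j}\leq x_{i}$ and $a_{ij}+x_{j}\leq\min(x_{i}+\tau,h_{i})$.
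\end{proof}

\subsection{Numerical example}

Consider six activities of unit duration, each with the start window $[0,2]$. There are no start-start lags, and
$$
\bm{A}=
\begin{pmatrix}
1&\mathbb{0}&\mathbb{0}&\mathbb{0}&\mathbb{0}&\mathbb{0}\\
2&1&\mathbb{0}&\mathbb{0}&\mathbb{0}&\mathbb{0}\\
2&2&1&\mathbb{0}&\mathbb{0}&\mathbb{0}\\
2&2&2&1&\mathbb{0}&\mathbb{0}\\
2&2&2&2&1&\mathbb{0}\\
2&2&2&2&2&1
\end{pmatrix}.
$$

At a level $\tau\in[1,2]$, successive activities of a group must start at least $2-\tau$ apart. A group of $m\geq2$ activities therefore has
$$
\theta(J)=\max\bigl(1,\,2-2/(m-1)\bigr).
$$
The whole project has the minimum $\theta=8/5$, and no proper group reveals this value.

Now take $d=1$. Since $\gamma(6,2)=3$ and all groups of at most three activities have the value $1$, Theorem~\ref{T-main} guarantees a $1$-solution at level $1$. One such vector is
$$
\bm{x}=(0,0,1,1,2,2)^{T}.
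$$
It respects all start windows. Once the lags $a_{21}$, $a_{43}$ and $a_{65}$ are waived, the completion times are $(1,1,2,2,3,3)^{T}$, and every flow time equals $1$.

\end{document}
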